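\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Rev}{\mathcal{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qs}{\mathcal{Q}_{\rm s}}
\newcommand{\Be}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\ath}{artanh}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\begin{frontmatter}

\title{Stable two-community order is equivalent to Bayesian detection on
locally tree-like networks above the spin-glass temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network may be said to have communities because a block model explains it
better than the configuration model, or because the Reichardt--Bornholdt
Hamiltonian orders on it. We determine the relation between the two criteria
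for two assortative communities, without assuming a generative model. Take any
sequence of sparse networks with a local limit, above the spin-glass
temperature set by the growth rate of that limit. The likelihood ratio at the
matching contrast is exponentially large if and only if the limit contains
cycles or the Hamiltonian has long-range order that survives perturbations of
size $o(n)$. On regular locally tree-like networks the stability requirement
can be dropped away from a single transition point, and the equivalence fails
at every lower temperature. The key step is a sum rule that bounds the order
parameter of a tree by its excess edge correlations. We also show that every
large regular network that violates the Ramanujan bound extensively, on a
bounded vector, has detectable communities. For the two-group planted
partition we prove the retrieval line predicted by Zhang and Moore, at and
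above the spin-glass temperature.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

If a network orders into communities, are the communities real? There are two
standard ways to give the word a meaning. The statistical one compares a
degree-corrected block model~\cite{karrer} with the configuration model through
an evidence ratio $\Rev$. The size at which this ratio becomes decisive is the
Ramsey community number $r_\kappa$~\cite{vazquez25}. The thermodynamic one
treats modularity as an energy~\cite{rb} and asks for an ordered phase. Zhang
and Moore~\cite{zm} proposed such a phase as the definition of significant
structure. They recommended looking for it at the spin-glass temperature,
below which random networks order too. Vazquez~\cite{source} recently computed
both quantities on the diamond hierarchical lattice, presented the ordered
phase as the counterpart of detection, and asked how far that analysis extends
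toward disordered networks.

The Boltzmann weight of a partition is a block-model
likelihood~\cite{zm,newman}, but this does not make the two criteria agree.
Evidence is the value of a free energy, whereas order is a property of a state.
The usual bridge between them, the Nishimori identities~\cite{decelle}, needs a
network drawn from the model being fitted. A deterministic lattice, or a
network grown by some rule, offers no such identities.

In this work we supply the bridge for two assortative communities. Our main
result, Theorem~\ref{thm:main}, concerns any sparse sequence with a local
limit, above its spin-glass temperature. It says that extensive evidence has
exactly two sources: short cycles and stable order. On a locally tree-like
network, detection and stable order are therefore the same property. If the
network is also regular, there is at most one transition in this temperature
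range, and the range cannot be enlarged (Theorem~\ref{thm:regular}). The same
tools give a Ramsey-type theorem for regular networks, with the sharp spectral
constant $2\sqrt{\Delta-1}$ (Theorem~\ref{thm:ramsey}). They also prove the
retrieval line of Ref.~\cite{zm} for the two-group Gibbs measure
(Theorem~\ref{thm:sbm}).

The closest rigorous results need more information about the network. For the
planted partition the detection threshold is known~\cite{mns,massoulie}. On
random regular graphs, the free Ising state and the model at fixed
magnetization are understood up to the reconstruction
threshold~\cite{shriver,gpy}. Montanari and Ren~\cite{mr} treat Ising free
energies under a spectral condition. The free state of the regular tree is a
factor of i.i.d.\ up to reconstruction~\cite{fiid}, so it can be imitated on
every regular graph of large girth; this does not decide whether it is the
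equilibrium state. Our main theorem assumes no randomness, regularity or
spectral gap. That triangles can be mistaken for communities is well
documented~\cite{peixoto}. We credit the sources of our methods where they are
used.

\section{The evidence and the community Hamiltonian}
\label{sec:model}

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges and degrees $k_u$.
A bipartition is a vector $\sigma\in\{\pm1\}^V$. Write
$\sigma_e=\sigma_u\sigma_v$ for $e=uv$, $M=\sum_uk_u\sigma_u$ and $\bs=M/2m$.
For couplings $\theta_e\in[0,1)$ and $g\ge0$ define
\begin{equation}
  Z(\bm\theta,g)=2^{-n}\sum_\sigma\prod_{e\in E}(1+\theta_e\sigma_e)\,
  e^{-gM^2/4m},
  \label{eq:Z}
\end{equation}
and let $\av{\cdot}$ be the corresponding Gibbs average. When
$\theta_e\equiv\theta=\tanh\beta$ we write $Z(\theta,g)$. This is the two-state
Reichardt--Bornholdt model of Ref.~\cite{source} at inverse temperature $\beta$
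and resolution $\gamma=g/\beta$.

\subsection{The evidence}
The degree-corrected likelihood of a bipartition is proportional to
$\prod_{r\le s}\omega_{rs}^{e_{rs}}e^{-\omega_{rs}\Omega_{rs}}$. Here $e_{rs}$
counts the edges between blocks $r$ and $s$, $\kappa_r$ is a block degree sum,
$\Omega_{rr}=\kappa_r^2/4m$ and $\Omega_{12}=\kappa_1\kappa_2/2m$. The null
$\omega\equiv1$ gives $e^{-m}$. At $\omega_{11}=\omega_{22}=1+\theta$ and
$\omega_{12}=1-\theta$ we have $\sum\omega\Omega=m+\theta M^2/4m$. Hence
\emph{$Z(\theta,\theta)$ is the likelihood ratio at contrast $\theta$, averaged
over the unknown partition}.

Let $\Rev$ be the evidence ratio of Ref.~\cite{source}, with fixed
$\Gamma(\alpha,\alpha)$ priors on the affinities, averaged uniformly over
$\sigma$. Restricting each affinity to an interval of length $1/m$ just above
$1\pm\theta$ gives
\begin{equation}
  \Rev\ge c(\alpha,\theta)\,m^{-3}Z(\theta,\theta).
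  \label{eq:RZ}
\end{equation}

Both quantities are valid tests. In the configuration model, the spins on the
$2m$ paired half-edges are distributed as independent spins of mean $\bs$
conditioned on their sum, an event of probability at least $1/(2m+1)$. With
$\bar\omega=\sum\omega\Omega/m$, the mean likelihood is thus at most
$(2m+1)(\bar\omega e^{-\bar\omega})^m\le(2m+1)e^{-m}$. The one-block evidence
is at least $ce^{-m}/m$. So, under the null,
\begin{equation}
  \E Z(\theta,\theta)\le2m+1,\qquad \E\Rev=O(m^2).
  \label{eq:null}
\end{equation}

\subsection{Sparse sequences}
Let $|uv|$ be the graph distance and $B_r(u)$ the ball of radius $r$. For a
vertex set $B$, let $\partial B$ be the set of edges leaving it and
$\vol B=\sum_{v\in B}k_v$. We call $(G_n)$ \emph{sparse} if, for each $r$, the
law of the ball around a uniform vertex converges to that of $B_r(o)$ in a
random rooted graph, the \emph{local limit}, and $2m/n\to\E k_o\in(0,\infty)$.
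It is \emph{locally tree-like} if the limit is almost surely a tree. Put
\begin{equation}
  b_r=\E|\partial B_r(o)|,\qquad \chi(\theta)=\sum_{r\ge0}\theta^{2r}b_r .
\end{equation}
We say that $\theta$ is \emph{above the spin-glass temperature} if
$\chi(\theta)<\infty$. For a random graph with mean excess degree $\rho$ this
is the usual condition $\rho\theta^2<1$~\cite{zm}.

We use three standard facts~\cite{al}.
\begin{itemize}
\item[(F1)] The degrees are uniformly integrable. A set of $o(n)$ vertices
therefore has volume $o(n)$, and only $o(n)$ vertices lie within a fixed
distance of it.
\item[(F2)] The limit obeys mass transport: $\E\sum_vF(o,v)=\E\sum_vF(v,o)$ for
every isomorphism-invariant $F\ge0$.
\item[(F3)] Fix $r$ and call $u$ \emph{light} if $\vol B_r(u)\le L_n$. If
$L_n\le n^{1/4}$ tends to infinity slowly enough, all but $o(n)$ vertices are
light, and $\sum_{u\text{ light}}|\partial B_j(u)|\le(b_j+o(1))n$ for $j\le r$.
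\end{itemize}

\section{Detection and order}
\label{sec:main}

Order means that distant labels predict the label of a vertex. We measure it by
the point-to-set order parameter
\begin{equation}
  \Q_r=\frac1n\sum_u\Big\langle\,\av{\sigma_u\mid\sigma_v,\ v\notin B_r(u)}^2
  \Big\rangle,\qquad \Q=\inf_r\limsup_n\Q_r .
\end{equation}
A \emph{negligible perturbation} of $(\theta,g)$ is a choice, for each $n$, of
$\theta_e\in[0,\theta]$ and $g_n\ge g$ with $\sum_e(\theta-\theta_e)=o(n)$ and
$g_n\to g$. It changes every energy, and hence $\ln Z$, by $o(n)$. The
\emph{stable order parameter} is
\begin{equation}
  \Qs=\inf_r\ \inf_{\text{negligible perturbations}}\ \liminf_n\Q_r\ \le\ \Q .
\end{equation}

\begin{theorem}
\label{thm:main}
Let $(G_n)$ be sparse, $0<\theta<1$, $\chi(\theta)<\infty$ and $g\ge0$. Put
$\phi=\liminf_nn^{-1}\ln Z(\theta,g)$. Then $\phi\ge0$, and:
\begin{itemize}
\item[(a)] if $(G_n)$ is locally tree-like, $\phi>0$ if and only if $\Qs>0$;
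\item[(b)] if it is not, $\phi>0$.
\end{itemize}
\end{theorem}

At $g=\theta$, $\phi$ is the evidence per vertex. Since $Z$ decreases in $g$,
stable order at any $g\ge\theta$ implies $\Rev\ge e^{cn}$ for large $n$. This
includes ordinary modularity, $g=\beta$. By Eq.~\eqref{eq:null}, the
configuration model is then rejected with an exponentially small $p$-value.

\begin{theorem}
\label{thm:regular}
Let $(G_n)$ be $\Delta$-regular and locally tree-like, $\Delta\ge3$. Take
$g=\theta$ and put $\theta_*=(\Delta-1)^{-1/2}$. Pass to a subsequence along
which $\phi_n(\theta)=n^{-1}\ln Z(\theta,\theta)$ converges to a function
$\phi$ on $[0,1)$. There is $\theta_c\in[0,\theta_*]$ such that
\[
  \phi=\Q=0\ \text{ on }(0,\theta_c),\qquad
  \phi>0\text{ and }\Q>0\ \text{ on }(\theta_c,\theta_*).
\]
For $\theta>\theta_*$ every such sequence has $\Q>0$, although random regular
graphs have $\phi\le0$.
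\end{theorem}

Such a subsequence exists because the $\phi_n$ are locally uniformly Lipschitz.
Sections~\ref{sec:sumrule} and~\ref{sec:bethe} prove two finite inequalities.
Sections~\ref{sec:order} and~\ref{sec:entropy} deduce the two directions of
Theorem~\ref{thm:main}(a), and Sec.~\ref{sec:regular} proves
Theorem~\ref{thm:regular}.

\section{A sum rule on trees}
\label{sec:sumrule}

In an Ising model on a tree, the two spins of an edge with coupling $\theta$
have the law
\begin{equation}
  p_{xy}(\sigma,\sigma')=
  \frac{(1+\theta\sigma\sigma')(1+x\sigma)(1+y\sigma')}{4(1+\theta xy)},
  \label{eq:pair}
\end{equation}
where $x,y$ are their magnetizations with the edge removed. The means and the
correlation are
\begin{equation}
  \mu=\frac{x+\theta y}{1+\theta xy},\quad
  \mu'=\frac{y+\theta x}{1+\theta xy},\quad
  \av{\sigma\sigma'}-\theta=\frac{(1-\theta^2)xy}{1+\theta xy}.
  \label{eq:means}
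\end{equation}
In particular
\begin{equation}
  \mu-\theta\mu'=(1-\theta^2)\,x/(1+\theta xy).
  \label{eq:invert}
\end{equation}

\begin{lemma}[Sum rule]
\label{lem:sum}
On a finite tree rooted at $o$, consider the measure proportional to
$\prod_e(1+\theta_e\sigma_e)\exp\sum_vh_v\sigma_v$, with $\theta_e\in[0,1)$ and
arbitrary real fields. Let $\mu_v=\av{\sigma_v}$, let $\pi_v$ be the product of
$\theta_e^2$ along the path from $o$ to $v$, and let $e^-$ be the endpoint of
$e$ nearer to $o$. Then
\begin{equation}
  \boxed{\ \mu_o\ath\mu_o\ \le\ \sum_e\pi_{e^-}\,\theta_e
  \big(\av{\sigma_e}-\theta_e\big)+\sum_v\pi_vh_v\mu_v\ }
  \label{eq:sum}
\end{equation}
\end{lemma}

\begin{proof}
We first show that one edge, with $|x|<1$, satisfies
\begin{equation}
  \mu'\ath(\theta x)\le\theta^2\mu\ath x
  +\theta\big(\av{\sigma\sigma'}-\theta\big).
  \label{eq:edge}
\end{equation}
Multiply the right side minus the left side by $1+\theta xy$, and expand
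$\ath z=\sum_{j\text{ odd}}z^j/j$. The terms with $j=1$ cancel the correlation
term. What remains is
\[
  \theta^2\sum_{j=3,5,\dots}\frac{(1-\theta^{j-1})x^{j+1}
  +\theta(1-\theta^{j-3})x^jy}{j}.
\]
The second summand vanishes at $j=3$. Shifting its index by two gives
\[
  \theta^2\sum_{j=3,5,\dots}(1-\theta^{j-1})\,x^{j+1}
  \Big(\frac1j+\frac{\theta xy}{j+2}\Big)\ \ge\ 0,
\]
which proves Eq.~\eqref{eq:edge}.

Let $x_v$ be the magnetization of $v$ in its own subtree, so that $x_o=\mu_o$.
Summing over the children $w$ of $v$,
$\ath x_v=h_v+\sum_w\ath(\theta_{vw}x_w)$. Multiply by $\mu_v$, set
$P_v=\mu_v\ath x_v$, and apply Eq.~\eqref{eq:edge} with $x=x_w$:
\[
  P_v\le h_v\mu_v+\sum_w\Big[\theta_{vw}^2P_w
  +\theta_{vw}\big(\av{\sigma_v\sigma_w}-\theta_{vw}\big)\Big].
\]
Multiply by $\pi_v$ and sum over $v$. Every $P_v$ except $P_o$ cancels.
\end{proof}

The \emph{free chain} on a tree is the Markov chain with edge law $p_{00}$. It
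has $\av{\sigma_e}=\theta$. Above the spin-glass temperature, boundary fields
drop out of Eq.~\eqref{eq:sum}, so any ordered state must have a larger
weighted edge correlation than the free chain. For the free chain itself one
recovers non-reconstruction~\cite{brz,ekps}, a problem in which the symmetrized
entropy $\mu\ath\mu$ was used by Formentin and K\"ulske~\cite{fk}. Identifying
a state by an extremal edge correlation is an idea of Montanari, Mossel and
Sly~\cite{mms}, who used the maximum.

\section{A floor for the evidence}
\label{sec:bethe}

Let $I(\mu)=\frac{1+\mu}2\ln(1+\mu)+\frac{1-\mu}2\ln(1-\mu)$, so that a spin of
mean $\mu$ has entropy $S(\mu)=\ln2-I(\mu)$. For an edge with coupling
$\theta_e$ let
\[
  U_e(\mu,\mu')=\max_p\big[H(p)+\E_p\ln(1+\theta_e\sigma\sigma')\big],\qquad
  W_e=U_e-S(\mu)-S(\mu'),
\]
where $H$ is entropy and $p$ runs over pair laws with means $\mu,\mu'$. The
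Bethe functional of $\bm\mu\in[-1,1]^V$ is
\[
  \Be(\bm\mu)=-\sum_uI(\mu_u)+\sum_{uv\in E}W_{uv}(\mu_u,\mu_v)
  -\frac g{4m}\Big(\sum_uk_u\mu_u\Big)^2 .
\]
We have $\Be(\bm0)=0$, and $e^{\Be(\sigma)}$ is the term of Eq.~\eqref{eq:Z}
belonging to $\sigma$. For $g=0$, Ruozzi proved that
$\ln Z\ge\max\Be$~\cite{ruozzi}. Weller and Jebara reproved this by clamping
one spin at a time, and also exploited the supermodularity of $W$~\cite{wj}.
The penalty in Eq.~\eqref{eq:Z} is antiferromagnetic, so we need a clamping
step that is local and preserves the mean.

\begin{lemma}
\label{lem:bethe}
Let $G$ be any graph, $0\le\theta_e\le\theta<1$, $g\ge0$, and choose radii
$r_u\ge0$. Then $\ln Z\ge\max\Be-\sum_u\epsilon_u$, where
\[
  \epsilon_u=\frac{\theta^{2r_u+2}\,|\partial B_{r_u}(u)|}{2(1-\theta)^2}
  +\frac{g\,(\vol B_{r_u}(u))^2}{4m}.
\]
\end{lemma}

\subsection{One edge}
We drop the index $e$ here; the bounds obtained increase with the coupling. The
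function $U$ is concave. Among laws with the means of $p_{xy}$, the bracket
defining $U$ equals a constant minus the relative entropy to $p_{xy}$. Thus
$p_{xy}$ is the unique maximizer. Lagrange multipliers show that all interior
means arise in this way, and compactness gives the rest. So
$(x,y)\mapsto(\mu,\mu')$ is a homeomorphism of $[-1,1]^2$.

In the interior, $\partial_\mu W=\ath\mu-\ath x=\ath(\theta y)$. Inverting the
Jacobian of Eq.~\eqref{eq:means} gives
\begin{equation}
  \partial_\mu\partial_{\mu'}W=\theta\Lambda\ge0,\qquad
  \partial_\mu^2W=-\theta^2\Lambda\,\frac{1-y^2}{1-\theta^2y^2}
  \ge-\frac{\theta^2}{(1-\theta)^2},
  \label{eq:hess}
\end{equation}
with $\Lambda=(1+\theta xy)/[(1-\theta^2)(1-\theta xy)]$. Under $p_{xy}$,
\begin{equation}
  \E[\sigma'\mid\sigma]=\mu'+c\,(\sigma-\mu),\qquad
  c=\frac{\theta(1-y^2)}{1-\theta^2y^2}\in[0,\theta].
  \label{eq:slope}
\end{equation}
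Given $\bm\mu$, we write $c_{vw}$ for this slope from $v$ to $w$.

\subsection{Clamping one spin}
Fix $\bm\mu$ and $u$. Draw a spin $s$ of mean $\mu_u$ and put $\xi=s-\mu_u$.
Call $\delta\ge0$ \emph{admissible} at $v$ if $\mu_v+\delta\xi\in[-1,1]$ almost
surely. The admissible values form an interval containing $0$. For such values
define
\begin{align*}
  J_v(\delta)&=S(\mu_v)-\E S(\mu_v+\delta\xi),\\
  K_{vw}(\delta,\delta')&=\E W(\mu_v+\delta\xi,\mu_w+\delta'\xi)-W(\mu_v,\mu_w).
\end{align*}
They have four properties.

(i) $K_{vw}(\delta,\delta')\le J_v(\delta)+J_w(\delta')$, because $U$ is
concave.

(ii) If $\delta$ is admissible at $v$, then $c_{vw}\delta$ is admissible at $w$
and $K_{vw}(\delta,c_{vw}\delta)\ge J_w(c_{vw}\delta)$. To see this, draw
$\sigma_v$ with conditional mean $\mu_v+\delta\xi$, and then draw $\sigma_w$
from $\sigma_v$ with the kernel of $p_{xy}$. The pair has law $p_{xy}$, and
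$\E[\sigma_w\mid s]=\mu_w+c_{vw}\delta\xi$. Its conditional law given $s$ is a
competitor in the definition of $U$. So the mean of $U$ drops by at most the
mutual information between $s$ and the pair. By the Markov property this is
$J_v(\delta)$, and the claim follows.

(iii) If $\delta'\ge c_{vw}\delta$ and $\delta\ge c_{wv}\delta'$, then
$K_{vw}(\delta,\delta')\ge0$. Indeed $K$ is supermodular by
Eq.~\eqref{eq:hess}, so
\[
  K(\delta,\delta')\ge K(\delta,c_{vw}\delta)+K(c_{wv}\delta',\delta')
  -K(c_{wv}\delta',c_{vw}\delta).
\]
The right side is nonnegative by (i) and (ii).

(iv) $K_{vw}(\delta,0)\ge-\theta^2\delta^2/[2(1-\theta)^2]$, by
Eq.~\eqref{eq:hess}, $\E\xi=0$ and $\E\xi^2\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:bethe}]
Let $B=B_{r_u}(u)$. For $v\in B$, let $\delta_v$ be the largest product of
slopes along a path from $u$ to $v$ inside $B$. Put $\delta_v=0$ outside $B$.
Then $\delta_u=1$, $\delta_v\le\theta^{|uv|}$, and every $\delta_v$ is
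admissible by (ii).

Each $w\ne u$ with $\delta_w>0$ has a parent $v$ with
$\delta_w=c_{vw}\delta_v<\delta_v$. The parent edges form a tree, and by (ii)
the parent edge of $w$ has $K\ge J_w(\delta_w)$. Every other edge inside $B$
satisfies (iii), by maximality. The edges of $\partial B$ satisfy (iv). The
mean of the penalty increases by at most $g(\vol B)^2/4m$. Since
$J_u(1)=S(\mu_u)$,
\begin{equation}
  \E\,\Be(\bm\mu+\xi\bm\delta)+S(\mu_u)\ge\Be(\bm\mu)-\epsilon_u .
  \label{eq:clamp}
\end{equation}

Apply this step to all vertices, in any order. A coordinate equal to $\pm1$
never moves again, so the process ends at a random partition $\sigma$. By the
chain rule, its entropy is the sum of the expected terms $S(\mu_u)$. Thus
$H(\sigma)+\E\Be(\sigma)\ge\Be(\bm\mu)-\sum_u\epsilon_u$. The left side is at
most $\ln Z$ by the Gibbs variational principle.
\end{proof}

For a sparse sequence, take $r_u=r$ at light vertices and $r_u=0$ elsewhere. By
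(F1) and (F3), $\sum_u\epsilon_u\le C\theta^{2r}b_rn+o(n)$. If
$\chi(\theta)<\infty$, letting $r\to\infty$ gives
\begin{equation}
  \ln Z\ge\max\Be-o(n)\ge-o(n),
  \label{eq:floor}
\end{equation}
uniformly over $\theta_e\in[0,\theta]$ and bounded $g$. In particular
$\phi\ge0$.

\subsection{Cycles: proof of Theorem~\ref{thm:main}(b)}
Suppose that $\bm\mu=0$ on $B$ and that $u$ lies on a cycle of length at most
$\ell\le r_u$. Then $\delta_v=\theta^{|uv|}$, $J=I$ and $K=W$. Some edge $vw$
of the cycle is not a parent edge, and we may assume
$\theta\delta_v\le\delta_w\le\delta_v$. By Eq.~\eqref{eq:invert},
$\partial_{\mu'}W=\ath(\theta x)\ge0$ whenever $\mu\ge\theta\mu'$. Hence
\[
  K_{vw}\ge W(\delta_v,\theta\delta_v)\ge I(\theta\delta_v)
  \ge\theta^{2\ell+2}/2=:a ,
\]
and the right side of Eq.~\eqref{eq:clamp} gains $a$.

If the limit is not almost surely a tree, then by (F2) the root lies on a cycle
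of length at most some $\ell$ with positive probability. Also
$\theta^{2r}|\partial B_r(o)|\to0$ almost surely. So we can fix $r_1\ge\ell$
and $L$ such that a positive fraction of the vertices lie on such a cycle, have
$\vol B_{2r_1}(u)\le L$, and have $\epsilon_u\le a/2$ at radius $r_1$. Select
greedily $cn$ of them whose balls of radius $r_1$ are disjoint. Starting from
$\bm\mu=\bm0$, clamp these first, and the remaining vertices as for
Eq.~\eqref{eq:floor}. This gives $\phi\ge ca/2$. \qed

\section{Order forces evidence}
\label{sec:order}

From here through Sec.~\ref{sec:regular} the sequence is locally tree-like.
Suppose $\vol B\le n^{1/4}$ and condition on the spins outside $B$. Expanding
$M^2$ shows that the law in $B$ agrees, up to a factor $1+O(n^{-1/2})$, with
the Ising measure on $B$ in the fields
\begin{equation}
  h_v=-g\,\bs_{\rm out}\,k_v+\sum_{w\sim v,\ w\notin B}\sigma_w\ath\theta_{vw}.
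  \label{eq:fields}
\end{equation}
Here $\bs_{\rm out}=\sum_{w\notin B}k_w\sigma_w/2m=\bs+O(n^{-3/4})$.

Fix $r$, and call $u$ \emph{good} if it is light and $B_r(u)$ induces a tree.
All but $o(n)$ vertices are good. Apply Lemma~\ref{lem:sum} to each good ball,
writing $\pi^u$ for its path weights, and use $\mu^2\le\mu\ath\mu$. Averaging
over the outside spins and over $u$ gives
\begin{align}
  \Q_r\le{}&\frac1n\sum_e\nu_e\theta_e\big(\av{\sigma_e}-\theta_e\big)
  -\frac gn\sum_{u\text{ good}}\ \sum_{v\in B_r(u)}\pi^u_vk_v\av{\bs\sigma_v}
  \notag\\
  &+\beta\theta^{2r}b_r+o(1),
  \label{eq:master}
\end{align}
where $\nu_e$ is the sum of $\pi^u_{e^-}$ over the good $u$ with
$e\subset B_r(u)$. The error is uniform over $\theta_e\in[0,\theta]$ and
bounded $g$. By (F3), $\sum_e\nu_e\le(\chi+o(1))n$. The degrees on the sphere
of radius $j$ of a good ball sum to $|\partial B_j|+|\partial B_{j-1}|$, so the
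second term is at most $2\chi g\av{|\bs|}+o(1)$.

The first term is a derivative of the free energy. Indeed
\begin{equation}
  \frac{\partial\ln Z}{\partial\theta_e}
  =\frac{\av{\sigma_e}-\theta_e}{1-\theta_e^2},\qquad
  \frac{\partial\ln Z}{\partial g}=-m\av{\bs^2}.
  \label{eq:deriv}
\end{equation}
Fix $A>0$ and, starting from $(\theta,g)$, run the flow
\[
  \dot\theta_e=-\nu_e(\bm\theta)\,\theta_e(1-\theta_e^2),\qquad \dot g=A,
  \qquad 0\le t\le1/A .
\]
The couplings stay in $[0,\theta]$, and
$\sum_e(\theta-\theta_e(t))\le t(\chi+o(1))n$. Let $\Phi_n(t)=n^{-1}\ln Z$
along the flow. By Eqs.~\eqref{eq:master} and~\eqref{eq:deriv},
\begin{align*}
  \Q_r(t)&\le-\dot\Phi_n(t)+\Big\langle2\chi(g+1)|\bs|-A\frac mn\bs^2\Big\rangle
  +\beta\theta^{2r}b_r+o(1)\\
  &\le-\dot\Phi_n(t)+C/A+\beta\theta^{2r}b_r+o(1),
\end{align*}
with $g$ the initial value and $C=2\chi^2(g+1)^2/b_0$.

Now suppose $\phi=0$. By Eq.~\eqref{eq:floor} there are positive
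$\varepsilon_n\to0$ such that, along a subsequence,
$\Phi_n(0)\le\varepsilon_n$ and $\Phi_n(t)\ge-\varepsilon_n$ for all $t$. At
some time $t_n\le\sqrt{\varepsilon_n}$ we then have
$-\dot\Phi_n\le2\sqrt{\varepsilon_n}$. The parameters at time $t_n$ form a
negligible perturbation. Therefore $\Qs\le C/A+\beta\theta^{2r}b_r$ for all $A$
and $r$, and so $\Qs=0$. This proves that $\Qs>0$ implies $\phi>0$.

\section{Evidence forces order}
\label{sec:entropy}

\begin{lemma}
\label{lem:free}
Let $0<\theta<1$ and $\Qs=0$. Along some subsequence, and under some negligible
perturbation, the following holds for every $\ell$. For all but $o(n)$ vertices
$u$, the law of the spins in $B_\ell(u)$ is within $o(1)$ of the free chain in
total variation. If $\Q=0$, no perturbation is needed.
\end{lemma}

\begin{proof}
For each $j$ choose a radius $r_j$, a perturbation, and a size $n_j$ at which
$\Q_{r_j}\le1/j$. Take $n_j$ so large that $\sum_e(\theta-\theta_e)\le n_j/j$,
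$g_{n_j}-g\le1/j$, and all but a fraction $1/j$ of the balls of radius $r_j+j$
are trees of volume at most $n_j^{1/4}$.

Condition on the spins outside $B_{r_j+j}(u)$. For $v\in B_\ell(u)$ and
$j\ge\ell$, these spins all lie outside $B_{r_j}(v)$. The mean square of the
conditional magnetization of $v$ is therefore at most the term of $v$ in
$\Q_{r_j}$. By (F1), for all but $o(n)$ vertices $u$, these terms and the
differences $\theta-\theta_e$ are $o(1)$ throughout $B_\ell(u)$.

By Eq.~\eqref{eq:fields}, the conditional law on $B_\ell(u)$ is within $o(1)$
of a Markov chain with edge laws $p_{xy}$. By Eq.~\eqref{eq:invert}, all its
$x$ and $y$ tend to zero in probability. The sizes $|B_\ell(u)|$ are tight, so
the claim follows.
\end{proof}

Assume $\Qs=0$ and $\chi(\theta)<\infty$, and work along this subsequence. The
free chain has $\E\ln(1+\theta\sigma_e)=I(\theta)$. Dropping the penalty,
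\begin{equation}
  \ln Z\le H(\sigma)-n\ln2+mI(\theta)+o(n),
  \label{eq:upper}
\end{equation}
where $H(\sigma)$ is the entropy of the Gibbs measure. We bound it by revealing
the spins in random order, following Austin and Podder~\cite{ap}.

Give the vertices independent uniform times. For the free chain on the limit
tree, let $i(v,w)$ be the mutual information of $\sigma_v$ and $\sigma_w$ given
all spins earlier than $w$, averaged over the times. In $G_n$, apply the chain
rule and keep only the conditioning inside $B_\ell(u)$. By
Lemma~\ref{lem:free}, letting $n$ and then $\ell$ tend to infinity,
\begin{equation}
  \limsup H(\sigma)/n\le\E\,i(o,o).
  \label{eq:perc}
\end{equation}

It remains to evaluate the right side. Given any finite set of spins, the path
from $v$ to $w$ is a Markov chain whose slopes, in both directions, are at most
$\theta$ by Eq.~\eqref{eq:slope}. The mutual information of two binary
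variables is at most their squared correlation, which is the product of the two
regression slopes. Martingale convergence extends the bound to infinite sets,
so $i(v,w)\le\theta^{2|vw|}$. This is almost surely summable in $w$, because
$\chi<\infty$.

Now expand the entropy of a vertex $v$, and of an edge $e$, by the chain rule
over a large ball. Dominated convergence gives
\[
  \ln2=\sum_wi(v,w),\qquad 2\ln2-I(\theta)=\sum_wi(e_w,w).
\]
Here $e_w$ is the endpoint of $e$ nearer to $w$, and we used the Markov
property. A vertex $v\ne o$ equals $e_o$ for $k_v-1$ edges, and the root does
so for $k_o$ edges. Using (F2) twice,
\begin{align*}
  \frac{b_0}2\big(2\ln2-I(\theta)\big)&=\E\sum_ei(e_o,o)
  =\E\,i(o,o)+\E\sum_v(k_v-1)\,i(v,o)\\
  &=\E\,i(o,o)+(b_0-1)\ln2 .
\end{align*}
So $\E\,i(o,o)=\ln2-b_0I(\theta)/2$. Since $m/n\to b_0/2$,
Eqs.~\eqref{eq:upper} and~\eqref{eq:perc} give $\ln Z\le o(n)$. The
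perturbation changed $\ln Z$ by $o(n)$, hence $\phi=0$. This completes the
proof of Theorem~\ref{thm:main}. \qed

\section{A single transition on regular networks}
\label{sec:regular}

On a regular network the flow of Sec.~\ref{sec:order} can be replaced by a
change of temperature. Let $\theta<\theta_*$ and
$s_r=\sum_{j<r}[(\Delta-1)\theta^2]^j$. All but $o(n)$ edges have $\nu_e=2s_r$,
and all but $o(n)$ vertices have
\[
  \sum_u\pi^u_v=1+\Delta\theta^2s_r\ge(1-\theta^2)s_r .
\]
The second term of Eq.~\eqref{eq:master} is therefore at most
$-\theta\Delta(1-\theta^2)s_r\av{\bs^2}+o(1)$. Comparing with
Eq.~\eqref{eq:deriv},
\begin{equation}
  \Q_r\le2s_r\,\theta(1-\theta^2)\,\phi_n'(\theta)+\beta\theta^{2r}b_r+o(1).
  \label{eq:diffineq}
\end{equation}
Letting $r\to\infty$ gives $\liminf_n\phi_n'\ge0$. The derivatives are locally
bounded, so Fatou's lemma shows that $\phi$ is nondecreasing on $[0,\theta_*)$.
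Also $\phi(0)=0$. Put $\theta_c=\sup\{\theta<\theta_*:\phi(\theta)=0\}$.

On $(\theta_c,\theta_*)$ we have $\phi>0$, so $\Q\ge\Qs>0$ by
Theorem~\ref{thm:main}. On $(0,\theta_c)$ we have $\phi_n\to0$ and
$\phi_n''\ge-\Delta/[2(1-\theta)^2]$. Hence $\phi_n'\to0$ there, and
Eq.~\eqref{eq:diffineq} gives $\Q=0$.

Finally let $\theta>\theta_*$ and suppose $\Q=0$. By Lemma~\ref{lem:free}, the
local law is the free chain along a subsequence. The Kesten--Stigum
bound~\cite{ks,ekps} states that, for this chain with $(\Delta-1)\theta^2>1$,
the mean square of $\E[\sigma_o\mid\text{spins at distance }r+1]$ is bounded
below uniformly in $r$. This contradicts $\Q=0$. Random regular graphs have
$\phi\le0$ by Eq.~\eqref{eq:null}, since their configuration model is simple
with probability bounded away from zero. This proves
Theorem~\ref{thm:regular}. \qed

\section{The Ramsey community number}
\label{sec:ramsey}

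Let $\mathsf A$ be the adjacency matrix and $\mathsf D$ the diagonal matrix of
degrees. For $f\in[-1,1]^V$ and small $s$, Eq.~\eqref{eq:hess} at $x=y=0$ gives
\begin{equation}
  \Be(sf)=-\frac{s^2\,f^\top\mathsf H_\theta f}{2(1-\theta^2)}
  -\frac{gs^2}{4m}\Big(\sum_uk_uf_u\Big)^2+O\big(|s|^3(n+m)\big).
  \label{eq:taylor}
\end{equation}
Here $\mathsf H_\theta=(1-\theta^2)\mathsf I-\theta\mathsf A+\theta^2\mathsf D$
is the Bethe Hessian of Ref.~\cite{skz}.

\begin{theorem}
\label{thm:ramsey}
For $\Delta\ge3$ and $\varepsilon>0$ there are $c>0$ and $n_0$ with the
following property. If a $\Delta$-regular graph on $n\ge n_0$ vertices has a
vector $f\in[-1,1]^V$ with $\sum_uf_u=0$ and
\[
  f^\top\mathsf Af\ge2\sqrt{\Delta-1}\;f^\top f+\varepsilon n ,
\]
then $\Rev\ge e^{cn}$. The statement is false for every smaller constant in
place of $2\sqrt{\Delta-1}$.
\end{theorem}

\begin{proof}
We have $\mathsf H_{\theta_*}=2\mathsf I-\theta_*\mathsf A$, so
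$f^\top\mathsf H_{\theta_*}f\le-\theta_*\varepsilon n$. For some
$\theta<\theta_*$ depending only on $\Delta$ and $\varepsilon$, it follows that
$f^\top\mathsf H_\theta f\le-\theta_*\varepsilon n/2$. A small fixed $s$ in
Eq.~\eqref{eq:taylor} gives $\Be(sf)\ge3cn$. Apply Lemma~\ref{lem:bethe} with
$g=\theta$ and a common radius $r$. Since
$|\partial B_r|\le\Delta(\Delta-1)^r$, a large fixed $r$ makes the total error
at most $cn+O(1)$. Equation~\eqref{eq:RZ} finishes the first claim.

The regular tree has finitely supported functions with Rayleigh quotient
arbitrarily close to $2\sqrt{\Delta-1}$. Place copies of one, in pairs of
opposite sign, on linearly many well-separated tree balls of a random regular
graph. The resulting $f$ meets the weakened hypothesis for some
$\varepsilon>0$, while $\Rev\le e^{o(n)}$ with high probability by
Eq.~\eqref{eq:null}.
\end{proof}

Every network as in Theorem~\ref{thm:ramsey} with
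$n\ge\max\{n_0,c^{-1}\ln[q/(1-q)]\}$ is thus split with certainty $q$. Any
infinite family of them has a finite Ramsey community number, however it was
built.

The diamond lattice of Ref.~\cite{source} falls outside
Theorem~\ref{thm:main}, because its hubs make $\chi$ infinite. It nevertheless
behaves as in case (b). At generation $t$, delete the $2^{1-j}m$ edges incident
on vertices of generation at most $t-j$. The remaining components have volume
$O_j(\sqrt m)$ in the original degrees. They contain at least $m/4-2^{1-j}m$
edge-disjoint four-cycles. Expand their Ising partition function over even
subgraphs, restore the deleted edges and the penalty by Jensen's inequality,
and let $j\to\infty$. This gives, for every $0<\theta<1$,
\[
  \ln Z(\theta,\theta)\ge\frac m4\ln(1+\theta^4)-o(m).
\]
Cycles alone therefore make the diamond detectable, including at the high
temperatures where Ref.~\cite{source} finds no order.

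\section{The retrieval line of the planted partition}
\label{sec:sbm}

Fix balanced labels $\tau\in\{\pm1\}^n$. Join each pair independently with
probability $d(1+\lambda\tau_u\tau_v)/n$, where $d>1$ and $0\le\lambda\le1$.
The local limit, in probability, is the Poisson$(d)$ tree with labels of edge
correlation $\lambda$~\cite{mns}. Let $\varrho=n^{-1}\sum_u\sigma_u\tau_u$ be
the overlap.

\begin{theorem}
\label{thm:sbm}
Let $0<\theta\le d^{-1/2}$ and $g\ge\theta$, and draw $\sigma$ from the Gibbs
measure. If $d\lambda\theta\le1$, then $n^{-1}\ln Z\to0$ and $\varrho\to0$ in
probability. If $d\lambda\theta>1$, there is $c>0$ such that $\ln Z\ge cn$ and
$|\varrho|\ge c$ with probability tending to one.
\end{theorem}

The line $d\lambda\theta=1$ is the cavity prediction of Ref.~\cite{zm}. At the
temperature recommended there, $\theta=d^{-1/2}$, a Gibbs sample is correlated
with the planted groups whenever $d\lambda^2>1$. This is the optimal
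range~\cite{mns,massoulie}, and it is reached without knowing $\lambda$.

\subsection{Lower bound}
Equation~\eqref{eq:floor} holds for $\theta<d^{-1/2}$. It extends to the
endpoint because $n^{-1}\ln Z$ and $n^{-1}\Be$ are Lipschitz in $\theta$. Thus
$\ln Z\ge-o(n)$ in both cases.

Suppose $d\lambda\theta>1$. On the limit tree, let $Y_j$ be the sum of the
labels at distance $j$ from $u$. For $0<t<\theta$ set
\[
  f_u=\tau_u+\sum_{j\ge1}t^j\,(Y_j-d\lambda Y_{j-1}).
\]
At the root the brackets are martingale differences of variance $d^j$. So
$\E[f_o\mid\tau_o]=\tau_o$ and $\E f_o^2=1/(1-dt^2)$. A typical edge $uv$ joins
two Poisson trees that are independent given $\tau_u,\tau_v$. If $\zeta,\zeta'$
are the values of the series on these trees, then $f_u=\zeta+t\zeta'$,
$f_v=\zeta'+t\zeta$ and $\E\zeta\zeta'=\lambda$. The quadratic form per vertex
is therefore
\begin{multline*}
  (1-\theta^2)\E f_o^2+d\,\E_{\rm edge}\big[\theta^2f_u^2-\theta f_uf_v\big]\\
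  =\frac{d(\theta-t)^2}{1-dt^2}+1-\theta^2-d\lambda\theta(1+t^2-2t\theta).
\end{multline*}
As $t\uparrow\theta$ this tends to $(1-\theta^2)(1-d\lambda\theta)<0$, also
when $d\theta^2=1$.

Fix $t$ for which the form is negative. Truncate the series at a large depth
and clip it symmetrically at a large height. These approximations converge in
mean square under both the root law and the edge law, so the sign is preserved.
After rescaling we have a local function with values in $[-1,1]$ that is odd in
$\tau$. On $G_n$ it satisfies $f^\top\mathsf H_\theta f\le-\varepsilon n$ and
$\sum_uk_uf_u=o(n)$ with high probability. Equations~\eqref{eq:taylor}
and~\eqref{eq:floor} give $\ln Z\ge cn$.

\subsection{Upper bound}
Fix $\sigma$, with mean $a=n^{-1}\sum_u\sigma_u$ and overlap $\varrho$, so that
$|a|+|\varrho|\le1$. For every real $z$ we have $-gM^2/4m\le-zM+mz^2/\theta$.
The weight of $\sigma$ is thus at most $2^{-n}\prod_{uv\in E}F_{uv}$, where
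\[
  F_{uv}=(1+\theta\sigma_u\sigma_v)\,e^{z^2/\theta-z(\sigma_u+\sigma_v)} .
\]
Let $\bar F=n^{-2}\sum_{u,v}(1+\lambda\tau_u\tau_v)F_{uv}$. Independence of the
edges gives $\E\prod_E(F/\bar F)=O(1)$, uniformly for $|z|\le1$.

Tilt the empirical law of $(\sigma_u,\tau_u)$ by $e^{-z\sigma_u}$. Let $N$ be
the normalizer, $D$ the relative entropy of the tilted law to the original one,
and $x_1,x_2,x_3$ the tilted means of $\sigma,\tau,\sigma\tau$. Then
\[
  \bar F=e^{z^2/\theta}N^2\big(1+\theta x_1^2+\lambda x_2^2
  +\lambda\theta x_3^2\big),\qquad \ln N=-zx_1-D .
\]
By continuity some $z$ between $0$ and $\theta a$ solves $z=\theta x_1$.
Pinsker's inequality gives $x_2^2\le2D$. For this $z$,
\[
  \ln\bar F\le\lambda\theta x_3^2,\qquad
  |x_3|=\frac{|\varrho|}{1-a\tanh z}\le\frac{|\varrho|}{1-\theta a^2}.
\]
Moreover $x_3^2\le a^2+\varrho^2+a^2\varrho^2$. This is trivial if $|a|=1$.
Otherwise $|\varrho|\le1-|a|$ gives
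\[
  \varrho^2\big[(1-a^2)^{-2}-1-a^2\big]
  \le a^2\,\frac{1+a^2-a^4}{(1+|a|)^2}\le a^2 .
\]

The fraction of partitions with given $(a,\varrho)$ is at most
$e^{-n[I(a+\varrho)+I(a-\varrho)]/2}$. Since $I(x)\ge x^2/2+x^4/12$, this is at
most $e^{-n(x_3^2/2+\varrho^4/12)}$. There are $O(n^2)$ pairs $(a,\varrho)$,
and $m=dn/2+o(n)$ with high probability. By Markov's inequality, with high
probability the total weight of each class is at most
\[
  \exp\Big\{n\Big[\frac{d\lambda\theta-1}2\,x_3^2-\frac{\varrho^4}{12}
  +o(1)\Big]\Big\}.
\]
If $d\lambda\theta\le1$, then $\ln Z\le o(n)$, and the weight of
$|\varrho|\ge\varepsilon$ is exponentially small. If $d\lambda\theta>1$, the
weight of $|\varrho|\le\varepsilon$ is at most $e^{C\varepsilon^2n+o(n)}$,
which is negligible against $e^{cn}$ for small $\varepsilon$. Together with the
lower bounds, this proves Theorem~\ref{thm:sbm}. \qed

\section{Conclusions}
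\label{sec:conclusions}

For two assortative communities above the spin-glass temperature, the
thermodynamic and the Bayesian tests differ only through short cycles. Cycles
produce extensive evidence throughout this range. In their absence, a sparse
network has extensive evidence exactly when it is stably ordered. Stable order
is thus a valid certificate of significance for networks that no block model
generated.

Several questions remain. Our statements concern the Gibbs measure, and not the
convergence of belief propagation. On irregular networks we do not know whether
unstable order can persist over an interval of temperatures. Networks with
$\chi=\infty$ at all temperatures are not covered, nor are three or more Potts
states. For the latter, the first step would be an analogue of the sum
rule~\eqref{eq:sum}.

\end{document}
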